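\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{A Short Proof of Optimality for\\ Cost-Aware Pairwise Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cost-aware pure exploration, a learner answers a question about a multi-armed bandit (MAB) while paying an arm-specific, possibly zero, cost for each sample. Wu, Shi, Zhou and Shen (2025) proposed the CAET algorithm for questions decided by pairwise comparisons. Their main theorem bounds its asymptotic expected cost by $\theta$ times the lower bound, where $\theta\in[1,e/2]$ is a parameter of the stopping threshold. This work gives a short, self-contained proof for the same algorithm. We compare the cost of one round with the information it provides, and add this inequality over the rounds. We need neither the convergence of the sampling proportions, nor the identification of the zero-cost arms, nor an earlier sample complexity theorem. The argument also removes the factor $\theta$, allows a wider range of parameters, and requires only that the costs have finite means.
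\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Pure exploration in multi-armed bandits (MAB) asks how to collect samples so that a question about the arms is answered with error probability at most $\delta$. When all samples are equally expensive, the track-and-stop method of \citet{garivier2016} solves best arm identification (BAI) optimally as $\delta\to0$. \citet{wu2025} extended this method to arm-specific costs and to all tasks decided by pairwise comparisons, including BAI, top arms identification and ranking. Their main result (Theorem~2 of that paper) states that their algorithm, CAET, has expected cost at most $(\theta T^*+o(1))\log(1/\delta)$, where $T^*$ is the constant in the lower bound.

Zero-cost arms make the existing analysis long. CAET gives them a share of the samples that tends to one, so the proportions being tracked change with $\delta$. \citet{wu2025} argue that the optimal proportions are continuous, bound the sample counts at the stopping time from below, identify the zero-cost arms through a deviation inequality for adaptively sampled means, and deduce that the empirical proportions follow the moving target. They then invoke the sample complexity theorem of \citet{garivier2016}, which is stated for a target independent of $\delta$, and convert time into cost by a further limit computation.

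This work replaces those steps with a direct bound on the cost. The contributions are the following.

\begin{itemize}[itemsep=2pt,topsep=2pt,leftmargin=*]
\item A single-round inequality is established (Lemma~\ref{lem:round}). Once the estimates reach a \emph{fixed} accuracy, the cost of a round, plus a small charge for time, is at most about $T^*$ times its information. This holds whether or not the zero-cost arms have been recognized.
\item Adding the inequality over the rounds bounds the cost and the stopping time together, on each sample path (Proposition~\ref{prop:path}). For bounded or sub-Gaussian costs, taking expectations ends the proof.
\item The original statement places no tail condition on the costs. One further lemma (Lemma~\ref{lem:heavy}) covers every cost distribution with a finite mean. The resulting Theorem~\ref{thm:upper} contains the original theorem, with $1$ in place of $\theta$.
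\end{itemize}

The probabilistic tools used for the upper bound are the strong law of large numbers and Chernoff's bound, together with Doob's maximal inequality and Wald's identity for heavy-tailed costs.

\section{RELATED WORKS}\label{sec:related}

The classical analysis of \textbf{track-and-stop} \citep{garivier2016} goes through the convergence of the sampling proportions. \citet{degenne2019pure} extended it to non-unique optimal proportions, using upper hemicontinuity and convexity. A second approach adds up the information gained in individual rounds. It is used by \citet{degenne2019games}, and \citet{poiani2025} apply it to track-and-stop itself. The latter is the closest work in method, and the summation in our proof follows it. That paper obtains non-asymptotic bounds, with no factor $\theta$, for unit costs, sub-Gaussian families and bounded parameters. There the information per round approaches a positive constant. For CAET it can vanish with $\delta$, so we need estimates with small \emph{relative} error.

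For \textbf{arm-specific costs}, \citet{kanarios2024} study BAI with costs that are bounded above and bounded away from zero. Their square-root sampling rule has the same form as our bound~\eqref{eq:sqrt}. \citet{zeng2026} treat known positive costs in generalized linear bandits. \citet{yang2026} take the sub-optimality gaps as costs, so that the best arm is free, and attain the optimal constant for that problem with a different algorithm. None of these results covers CAET, and we know of no proof of its guarantee other than the original one. The model, the algorithm and Theorem~\ref{thm:lower} below are due to \citet{wu2025}.

Several other \textbf{ingredients} are borrowed. Lemma~\ref{lem:track} is the tracking lemma of \citet{garivier2016}, whose short proof we include. Working after the last large deviation of the sample means is a familiar device \citep[e.g.,][]{qin2017}. Formula~\eqref{eq:tent} is an instance of the classical representation of a Jensen gap as an integral against a tent function \citep[see][]{reid2011}. Our use of it is to compare allocations of very different scales, including infinite ones.

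\section{PROBLEM FORMULATION}\label{sec:problem}

\subsection{Rewards and Costs}

There are $K$ arms. Their rewards come from a canonical one-parameter exponential family whose means form an open interval $J$, and arm $a$ has mean $\mu_a$. Let $v(z)$ be the variance of the member with mean $z$. The function $v$ is positive and continuous on $J$, and the Kullback--Leibler divergence between the members with means $x$ and $y$ is
\begin{equation}\label{eq:kl}
d(x,y)=\int_x^y\frac{z-x}{v(z)}\,dz .
\end{equation}
Arm $a$ also has an integrable cost distribution with mean $c_a\ge0$. Individual cost samples may have either sign.

We draw all rewards $X_{a,i}$ and costs $Y_{a,i}$ independently in advance, and let the $i$th pull of arm $a$ reveal $(X_{a,i},Y_{a,i})$. The same samples are used for every $\delta$. Write $\bar X_{a,j}$ and $\bar Y_{a,j}$ for the averages of the first $j$ samples. If arm $a$ has been pulled $N_a(t)$ times after $t$ rounds, its estimates are $\hat\mu_a(t)=\bar X_{a,N_a(t)}$ and $\hat c_a(t)=\bar Y_{a,N_a(t)}$.

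\subsection{Pairwise Tasks with Fixed Confidence}

A \emph{pairwise task} partitions the orderings of the arms into two or more cells $\calG_m$. Each cell has a set $\calI_m$ of ordered pairs, and consists of the orderings that place $a$ above $b$ for all $(a,b)\in\calI_m$. Let $\calS$ be the set of vectors in $J^K$ with distinct entries. As in \citet{wu2025}, we take $\mu\in\calS$.\footnote{The proof of the upper bound uses only that $\mu_a>\mu_b$ for the pairs $(a,b)$ of the correct cell. Other ties can be allowed by defining $T^*$ and $w^*$ as the value and a solution of $\min\{\ip{p}{w}:H_\lambda(w)\ge1\}$; see Lemma~\ref{lem:formula}.} For $\lambda\in\calS$, let $\varphi(\lambda)$ be the index of the cell containing its ordering, let $\calI(\lambda)=\calI_{\varphi(\lambda)}$, and let $V(\lambda)$ be the set of arms that occur in either position of a pair in $\calI(\lambda)$.

A strategy is \emph{$\delta$-PAC} if, for every $\mu\in\calS$, its stopping time $\tau=\tau_\delta$ is almost surely finite and its answer equals $\varphi(\mu)$ with probability at least $1-\delta$. The goal is to minimize $\E[f(\tau)]$, where
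\[
f(t)=\ip{c}{N(t)}=\sum_a c_aN_a(t).
\]

\paragraph{Notations.}
We write $L=\log(1/\delta)$ and use $0\cdot\infty=0$. The vector $w\wedge B$ has entries $\min\{w_a,B\}$. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the instance and on the fixed parameters of the algorithm, but not on $\delta$, $t$, the accuracy $\eps$ introduced later, or the samples. ``For small $\delta$'' means for all $\delta$ below a deterministic bound, which may depend on $\eps$.

\section{LOWER BOUND}\label{sec:lower}

For a price vector $p\in[0,\infty)^K$ and $\lambda\in\calS$, split $V(\lambda)$ into
\[
P=\{a\in V(\lambda):p_a>0\},\qquad Q=\{a\in V(\lambda):p_a=0\}.
\]
Let $\Alt(p,\lambda)$ consist of the $\lambda'\in\calS$ that agree with $\lambda$ outside $P$ and have $\varphi(\lambda')\ne\varphi(\lambda)$. Let $\Sigma_P$ be the set of strictly positive probability vectors on $P$. The characteristic cost of \citet{wu2025} is given by
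\begin{equation}\label{eq:T}
T^*(p,\lambda)^{-1}=\sup_{\omega\in\Sigma_P}\ \inf_{\lambda'\in\Alt(p,\lambda)}\ \sum_{a\in P}\frac{\omega_a}{p_a}\,d(\lambda_a,\lambda'_a).
\end{equation}
We set $T^*(p,\lambda)=0$ if $P$ is empty, and abbreviate $T^*=T^*(c,\mu)$.

Define the \emph{information} of an allocation $w\in[0,\infty]^K$ by
\begin{equation}\label{eq:H}
H_\lambda(w)=\min_{(a,b)\in\calI(\lambda)}\ \min_{y\in[\lambda_b,\lambda_a]}\big\{w_a\,d(\lambda_a,y)+w_b\,d(\lambda_b,y)\big\},\qquad H=H_\mu .
\end{equation}
The next lemma gives a formula for $H_\lambda$ and shows that $T^*(p,\lambda)$ is the lowest price of one unit of information.

\begin{lemma}\label{lem:formula}
Let $\lambda\in\calS$ and $p\in[0,\infty)^K$.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item With $k^\lambda_{ab}(z)=(\lambda_a-\lambda_b)^2/v\big(\lambda_b+z(\lambda_a-\lambda_b)\big)$,
\begin{equation}\label{eq:tent}
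H_\lambda(w)=\min_{(a,b)\in\calI(\lambda)}\int_0^1\min\{(1-z)w_a,\ zw_b\}\,k^\lambda_{ab}(z)\,dz .
\end{equation}
\item For every $w\in[0,\infty]^K$,
\begin{equation}\label{eq:price}
\ip{p}{w}\ge T^*(p,\lambda)\,H_\lambda(w).
\end{equation}
If $P\neq\emptyset$, the supremum in \eqref{eq:T} is attained. For any maximizer $\omega^*$, let $w^*_a$ equal $T^*(p,\lambda)\,\omega^*_a/p_a$ on $P$, $\infty$ on $Q$, and $0$ elsewhere. Then $H_\lambda(w^*)=1$ and $\ip{p}{w^*}=T^*(p,\lambda)$.
\end{enumerate}
\end{lemma}

The lower bound follows from \eqref{eq:price} and a change of measure. Both proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[\citealp{wu2025}]\label{thm:lower}
For $\delta\in(0,1/2)$, every $\delta$-PAC strategy satisfies $\E[f(\tau)]\ge T^*\,\kl(\delta,1-\delta)$, where $\kl$ is the binary relative entropy. In particular, $\liminf_{\delta\to0}\E[f(\tau)]/L\ge T^*$.
\end{theorem}

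\section{CAET ALGORITHM}\label{sec:caet}

We recall the algorithm of \citet{wu2025}. It has parameters $r,r',\gamma_0>0$. Assume $L>1$, and put
\[
\alpha=1-L^{-r},\qquad h=\gamma_0L^{-r'}.
\]

\subsection{Sampling Rule}

After $t$ rounds, the price of arm $a$ is $p_a(t)=\hat c_a(t)$ if $\hat c_a(t)>h$, and $p_a(t)=0$ otherwise.\footnote{If the zero-cost arms are announced in advance, their prices are set to zero. This amounts to replacing their cost distributions by the point mass at zero, so it is a special case of what follows.} Form $P$, $Q$ and $\omega^*$ from $(p(t),\hat\mu(t))$, and let $u^*$ be the probability vector on $P$ proportional to $\omega^*_a/p_a(t)$. The target proportions are
\[
u(t)=\begin{cases}
u^*&\text{if }Q=\emptyset,\\
(1-\alpha)u^*+\alpha\,\Unif(Q)&\text{if }P,Q\neq\emptyset.
\end{cases}
\]
Two cases are left open by this description. If $P=\emptyset$, we take $u(t)=\Unif(Q)$. If $\hat\mu(t)$ is undefined or lies outside $\calS$, then $u(t)$ may be any probability vector.

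Let $\tilde u(t)$ be a sup-norm projection of $u(t)$ onto the probability vectors whose entries are all at least $\eta_t=\frac12(K^2+t)^{-1/2}$. The next arm is
\[
A_{t+1}\in\argmax_a\Big\{\sum_{s=0}^t\tilde u_a(s)-N_a(t)\Big\}.
\]
All free choices may be made by any measurable rule based on the past observations. For the analysis, we let the sampling rule continue after the algorithm stops.

\subsection{Stopping and Decision Rules}

Let $Z_{a,b}(t)$ be the logarithm of the generalized likelihood ratio of the hypothesis $\mu_a\ge\mu_b$ against $\mu_a\le\mu_b$. Given a threshold $\beta$, the algorithm stops at
\[
\tau=\inf\big\{t\ge1:\ \exists m\ \ \forall (a,b)\in\calI_m,\ \ Z_{a,b}(t)>\beta(t,\delta)\big\}
\]
and returns such an index $m$. When $\hat\mu_a(t)>\hat\mu_b(t)$ and both lie in $J$, the statistic has the standard form $Z_{a,b}(t)=\min_y\{N_a(t)d(\hat\mu_a(t),y)+N_b(t)d(\hat\mu_b(t),y)\}$, the minimum being attained at the pooled mean. The cost analysis uses only the following consequence:
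\begin{equation}\label{eq:stop}
H_{\hat\mu(t)}(N(t))\le\beta(t,\delta)\qquad\text{whenever }t<\tau\text{ and }\hat\mu(t)\in\calS .
\end{equation}

\section{UPPER BOUND}\label{sec:upper}

We first state the single-round inequality, then specify the thresholds, and finally give the main theorem. Complete proofs are in Appendix~\ref{app:upper}.

\subsection{Cost of a Single Round}

Forced exploration costs up to order $\sqrt t$ by time $t$, so the duration of the algorithm has to be controlled along with its cost. We do both at once by charging each round a small multiple of
\[
\rho=h(1-\alpha)=\gamma_0L^{-r-r'} .
\]

\begin{lemma}[Single Round]\label{lem:round}
For every $\eps\in(0,1)$ there is $\xi>0$, independent of $\delta$, with the following property. For small $\delta$, whenever $\|\hat\mu(t)-\mu\|_\infty\le\xi$ and $\|\hat c(t)-c\|_\infty\le\xi$,
\begin{equation}\label{eq:round}
\ip{c}{u(t)}+\eps\rho\ \le\ (T^*+C\eps)\,H(u(t)).
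\end{equation}
\end{lemma}

The lemma allows a zero-cost arm to be given a small positive price by mistake. The target is still nearly optimal for the prices used, and those prices are close to $c$.

\subsection{Threshold in the Stopping Rule}

We allow any threshold such that, for some constant $\theta\ge0$ and all $t\ge1$,
\begin{equation}\label{eq:beta}
\beta(t,\delta)\le(1+o(1))L+\theta\log t,
\end{equation}
where the $o(1)$ term depends only on $\delta$ and vanishes as $\delta\to0$. The cost bound does not depend on the correctness of the answer. For completeness, a standard union bound shows that \eqref{eq:beta} is compatible with it.

\begin{proposition}\label{prop:pac}
The threshold $\beta(t,\delta)=(1+1/L)\log\big(4K^2(L+1)^2t^3/\delta\big)$ satisfies \eqref{eq:beta} and makes CAET $\delta$-PAC.
\end{proposition}

\subsection{Asymptotic Optimality in Expectation}

\begin{theorem}[Upper Bound]\label{thm:upper}
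Consider any pairwise task, any $\mu\in\calS$, and any integrable cost distributions with means $c_a\ge0$. If $r+r'<1$ and the threshold satisfies \eqref{eq:beta}, then CAET satisfies
\[
\limsup_{\delta\to0}\frac{\E[f(\tau_\delta)]}{\log(1/\delta)}\le T^*(c,\mu).
\]
\end{theorem}

Theorem~2 of \citet{wu2025} assumes $r<1/2$, $r'<1/8$ and $\beta(t,\delta)=\log(O(t^\theta)/\delta)$ with $\theta\in[1,e/2]$, and concludes with the bound $\theta T^*(c,\mu)$. It is therefore contained in Theorem~\ref{thm:upper}.

\begin{proof}[Proof sketch]
Fix $\eps$, and take $\xi$ from Lemma~\ref{lem:round}. Let $M$ be the least positive integer such that
\begin{equation}\label{eq:M}
|\bar X_{a,j}-\mu_a|\le\xi\quad\text{and}\quad|\bar Y_{a,j}-c_a|\le\xi\qquad\text{for all }a\text{ and all }j\ge M .
\end{equation}
It does not depend on $\delta$, and it is almost surely finite by the strong law. Forced exploration makes \eqref{eq:round} valid after $O(M^2)$ rounds. Since $H$ is superadditive, the information of the individual rounds adds up to at most about $L$ before stopping. This gives the following bound.

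\begin{proposition}[Pathwise Bound]\label{prop:path}
Under the assumptions of Theorem~\ref{thm:upper}, for small $\delta$, almost surely $\tau<\infty$ and
\[
f(\tau)+\tfrac12\eps\rho\,\tau\ \le\ (T^*+C\eps)L+CM^2 .
\]
\end{proposition}

For light-tailed costs $\E[M^2]<\infty$, and it remains to take expectations. For general costs we use dominated convergence (Appendix~\ref{app:main}).
\end{proof}

\section{DISCUSSION ON SPECIAL CASES}\label{sec:special}

Dividing Proposition~\ref{prop:path} by $L$, and letting $\delta\to0$ and then $\eps\to0$ along a sequence, gives $\limsup_{\delta\to0}f(\tau)/L\le T^*$ almost surely. This recovers the \emph{almost-sure upper bound} of \citet{wu2025}, again without the factor $\theta$.

The proposition also covers their extension to \emph{regret minimization}. Here the task is BAI with best arm $a^*$, the costs are the gaps $\Delta_a=\mu_{a^*}-\mu_a$, and the estimates are $\hat c_a(t)=\max_b\hat\mu_b(t)-\hat\mu_a(t)$. The proof of Proposition~\ref{prop:path} uses the cost estimates only through their accuracy. It therefore applies with $M$ defined from the rewards alone, at accuracy $\xi/2$, and then $\E[M^2]<\infty$. Giving the free arm $a^*$ infinite weight in Lemma~\ref{lem:formula} shows that
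\[
T^*(\Delta,\mu)=\sum_{a\ne a^*}\frac{\Delta_a}{d(\mu_a,\mu_{a^*})}.
\]
For a horizon $n$, run CAET with $\delta=1/n$ and the threshold of Proposition~\ref{prop:pac}, and commit to its answer. The expected regret is at most $\E[f(\tau)]+\max_a\Delta_a\le(T^*(\Delta,\mu)+o(1))\log n$, which matches the lower bound of \citet{lai1985}.

\section{CONCLUSIONS}\label{sec:conc}

This work proved the asymptotic optimality of CAET by adding one inequality between cost and information over the rounds. Zero-cost arms were handled as infinite entries of an allocation, which can be capped with little loss of information. The bound on the expected cost remains asymptotic. Making $\xi$ explicit in terms of $\eps$ is a natural next step towards finite-confidence guarantees for light-tailed costs.

\begin{thebibliography}{99}

\bibitem[Degenne and Koolen(2019)]{degenne2019pure}
Degenne, R. and Koolen, W.~M. (2019).
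Pure exploration with multiple correct answers.
\emph{Advances in Neural Information Processing Systems}, 32.

\bibitem[Degenne et~al.(2019)]{degenne2019games}
Degenne, R., Koolen, W.~M., and M\'enard, P. (2019).
Non-asymptotic pure exploration by solving games.
\emph{Advances in Neural Information Processing Systems}, 32.

\bibitem[Garivier and Kaufmann(2016)]{garivier2016}
Garivier, A. and Kaufmann, E. (2016).
Optimal best arm identification with fixed confidence.
In \emph{Conference on Learning Theory}, pages 998--1027.

\bibitem[Kanarios et~al.(2024)]{kanarios2024}
Kanarios, K., Zhang, Q., and Ying, L. (2024).
Cost aware best arm identification.
arXiv:2402.16710.

\bibitem[Kaufmann et~al.(2016)]{kaufmann2016}
Kaufmann, E., Capp\'e, O., and Garivier, A. (2016).
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17(1):1--42.

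\bibitem[Lai and Robbins(1985)]{lai1985}
Lai, T.~L. and Robbins, H. (1985).
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1):4--22.

\bibitem[Poiani et~al.(2025)]{poiani2025}
Poiani, R., Bernasconi, M., and Celli, A. (2025).
Non-asymptotic analysis of (Sticky) Track-and-Stop.
arXiv:2505.22475.

\bibitem[Qin et~al.(2017)]{qin2017}
Qin, C., Klabjan, D., and Russo, D. (2017).
Improving the expected improvement algorithm.
\emph{Advances in Neural Information Processing Systems}, 30.

\bibitem[Reid and Williamson(2011)]{reid2011}
Reid, M.~D. and Williamson, R.~C. (2011).
Information, divergence and risk for binary experiments.
\emph{Journal of Machine Learning Research}, 12:731--817.

\bibitem[Wu et~al.(2025)]{wu2025}
Wu, D., Shi, C., Zhou, R., and Shen, C. (2025).
Cost-aware optimal pairwise pure exploration.
In \emph{International Conference on Artificial Intelligence and Statistics}, PMLR 258:4492--4500. arXiv:2503.07877.

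\bibitem[Yang et~al.(2026)]{yang2026}
Yang, J., Tan, V.~Y.~F., and Jin, T. (2026).
Best arm identification with minimal regret.
\emph{Journal of Machine Learning Research}, 27. arXiv:2409.18909.

\bibitem[Zeng et~al.(2026)]{zeng2026}
Zeng, Q., Wang, X., Shen, J., Liu, X., Kong, F., and Zuo, J. (2026).
Best arm identification in generalized linear bandits via hybrid feedback.
arXiv:2605.05745.

\end{thebibliography}

\appendix

\section{LOWER BOUND}\label{app:lower}

\subsection{Proofs of Lemma~\ref{lem:formula} and Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
(a) By \eqref{eq:kl}, the expression in braces in \eqref{eq:H} equals
\[
\int_{\lambda_b}^{y}\frac{w_b(z-\lambda_b)}{v(z)}\,dz+\int_{y}^{\lambda_a}\frac{w_a(\lambda_a-z)}{v(z)}\,dz .
\]
The first numerator is nondecreasing in $z$ and the second is nonincreasing. The best $y$ is therefore a point where they cross, or an endpoint if a weight is infinite, and it selects the smaller numerator almost everywhere. Rescaling $[\lambda_b,\lambda_a]$ to $[0,1]$ gives \eqref{eq:tent}.

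(b) We may assume $P\ne\emptyset$. For a probability vector $\omega$ on $P$, let $w(\omega)$ equal $\omega_a/p_a$ on $P$, $\infty$ on $Q$, and $0$ elsewhere. An alternative reverses some pair $(a,b)\in\calI(\lambda)$ while moving only arms of $P$. Since $d(x,\cdot)$ increases away from $x$, the infimum over reversals of $(a,b)$ is obtained by bringing these two means to a common point of $[\lambda_b,\lambda_a]$ and leaving the others fixed; an arbitrarily small perturbation then gives an element of $\Alt(p,\lambda)$. An infinite weight in \eqref{eq:H} expresses that an arm may not move. Hence the infimum in \eqref{eq:T} is $H_\lambda(w(\omega))$.

By \eqref{eq:tent}, this is a finite continuous function of $\omega$ on the closed simplex, and it is positive exactly on $\Sigma_P$. So its maximum $1/T^*(p,\lambda)$ is attained in $\Sigma_P$. Since $\ip{p}{w(\omega)}=1$ and $H_\lambda$ is positively homogeneous, the claims about $w^*$ follow, as does \eqref{eq:price} for all positive multiples of the vectors $w(\omega)$. Any $w$ with finite cost and positive information becomes such a multiple when its entries are set to $\infty$ on $Q$ and to $0$ outside $V(\lambda)$. This change neither raises its cost nor lowers its information, so \eqref{eq:price} holds in general.
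\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $(p,\lambda)=(c,\mu)$. We may assume $P\neq\emptyset$ and $\E[f(\tau)]<\infty$. Lemma~1 of \citet{kaufmann2016} states that $\sum_a\E_\mu[N_a(\tau)]\,d(\mu_a,\lambda'_a)\ge\kl(\Pb_\mu(E),\Pb_{\lambda'}(E))$ for an almost surely finite stopping time $\tau$ and any event $E$ determined at time $\tau$. Let $\lambda'\in\Alt(c,\mu)$, keep the cost distributions unchanged, and let $E$ be the event that the answer is $\varphi(\mu)$. The right side is then at least $\kl(\delta,1-\delta)$. Taking the infimum over $\lambda'$ gives $H(w)\ge\kl(\delta,1-\delta)$, where $w_a$ equals $\E[N_a(\tau)]$ on $P$, $\infty$ on $Q$, and $0$ elsewhere. Now apply \eqref{eq:price}.
\end{proof}

\subsection{Properties of the Information}

Write $V=V(\mu)$. The kernels $k^\lambda_{ab}(z)$ are positive and jointly continuous in $(\lambda,z)$. Fix a closed cube $U\subset\calS$ centered at $\mu$, of half-width $\xi_0>0$, on which the ordering of the arms is constant and $k^\mu_{ab}/2\le k^\lambda_{ab}\le2k^\mu_{ab}$ for all $(a,b)\in\calI(\mu)$.

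\begin{lemma}\label{lem:H}
The following hold for $\lambda\in U$.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item $H_\lambda$ is nondecreasing, positively homogeneous, superadditive, and $C$-Lipschitz on finite vectors. Also $C^{-1}\min_{a\in V}w_a\le H_\lambda(w)\le C\min_{a\in V}w_a$.
\item $H/2\le H_\lambda\le2H$. For any $\eps>0$, the factor $2$ can be replaced by $1+\eps$ when $\lambda$ is close enough to $\mu$.
\item If $H_\lambda(w)\ge1$, then $H_\lambda(w\wedge B)\ge1-C/B$ for every $B>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Gamma\ge1$ such that all the kernels lie in $[4/\Gamma,\Gamma]$ for $\lambda\in U$.

(i) The function $w\mapsto\min\{(1-z)w_a,zw_b\}$ has the first four properties, and lies between $\min\{z,1-z\}\min\{w_a,w_b\}$ and $\min\{w_a,w_b\}$. Integrate and take the minimum over pairs in \eqref{eq:tent}.

(ii) Only the kernels in \eqref{eq:tent} depend on $\lambda$, and $k^\lambda_{ab}/k^\mu_{ab}\to1$ uniformly on $[0,1]$ as $\lambda\to\mu$.

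(iii) We prove the bound with $C=\Gamma^3$, so we may assume $B\ge\Gamma$. Fix a pair $(a,b)$. If $w_a,w_b\ge\Gamma$, its integral after capping is at least $4\int_0^1\min\{z,1-z\}\,dz=1$. Otherwise, say $w_a<\Gamma$; the other case is symmetric. The integrand is then at most $\Gamma^2$, and capping changes it only where $zB<\Gamma$. So the integral drops by at most $\Gamma^3/B$.
\end{proof}

\section{TRACKING RESULTS}\label{app:track}

\begin{lemma}[\citealp{garivier2016}]\label{lem:track}
For all $a$ and all $t\ge1$,
\[
N_a(t)\ge\sqrt t-2K,\qquad\Big|N_a(t)-\sum_{s<t}u_a(s)\Big|\le2K\sqrt t .
\]
\end{lemma}

\begin{proof}
The deficits $e_a(t)=\sum_{s<t}\tilde u_a(s)-N_a(t)$ start at zero and always sum to zero. Only the deficit of the pulled arm can decrease. That arm maximizes $e_a(t)+\tilde u_a(t)$, and these numbers sum to one, so its new deficit exceeds $-1$. Hence $-1\le e_a(t)\le K-1$ for all $a$ and $t$.

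Next, $\tilde u_a(s)\ge\eta_s$. Also $\|\tilde u(s)-u(s)\|_\infty\le K\eta_s$, because $(1-K\eta_s)u(s)+\eta_s\mathbf 1$ is a candidate for the projection. Both claims now follow from $\sqrt t-K\le\sum_{s<t}\eta_s\le\sqrt t$.
\end{proof}

Together with Lemma~\ref{lem:H}(i), this gives
\begin{equation}\label{eq:sum}
\sum_{s<t}H(u(s))\le H\Big(\sum_{s<t}u(s)\Big)\le H(N(t))+C\sqrt t .
\end{equation}

The next lemma says that the share $\alpha$ given to the arms of $Q$ is almost as useful as infinitely many samples.

\begin{lemma}\label{lem:target}
Write $\lambda=\hat\mu(t)$, $p=p(t)$ and $u=u(t)$. Suppose $\lambda\in U$, $P\ne\emptyset$ and $\alpha\ge1/2$. Let $w^*$ be the vector of Lemma~\ref{lem:formula} for the maximizer used by CAET, so that $u=xw^*$ on $P$ for some $x>0$. Then
\[
\ip{p}{u}=x\,T^*(p,\lambda),\qquad H_\lambda(u)\ge(1-CL^{-r})\,x .
\]
\end{lemma}

\begin{proof}
The equality holds because only arms of $P$ contribute to $\ip{p}{u}$ and $\ip{p}{w^*}$. If $Q=\emptyset$, then $u=xw^*$ and $H_\lambda(u)=x$. Otherwise, on $P$ we have $u_a\le L^{-r}$, and $w^*_a\ge1/C$ by Lemma~\ref{lem:H}(i). Hence $x\le CL^{-r}$. On $Q$ we have $u_a\ge1/(2K)$. Therefore $u/x\ge w^*\wedge B$ with $B=1/(2Kx)$, and Lemma~\ref{lem:H}(iii) gives the claim.
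\end{proof}

\section{PROOFS OF SECTION~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
There is a \emph{finite} vector $w$ with $H(w)\ge1$ and $\ip{c}{w}\le T^*+\eps$. To obtain it, cap the vector $w^*$ for $(c,\mu)$ at a large $B$ and divide by $1-C/B$, using Lemma~\ref{lem:H}(iii). If $c$ vanishes on $V$, take instead a large multiple of the indicator of $V$.

Choose $\xi\le\xi_0$ so small that Lemma~\ref{lem:H}(ii) holds with the factor $1+\eps$ within distance $\xi$ of $\mu$, that $\xi\|w\|_1\le\eps$, and that $c_a-\xi\ge c_a/(1+\eps)$ whenever $c_a>0$. Write $\lambda$, $p$, $u$ for $\hat\mu(t)$, $p(t)$, $u(t)$. Since $h\to0$, for small $\delta$ no arm with $c_a>0$ has its estimate truncated. Thus
\[
\frac{c_a}{1+\eps}\le p_a\le c_a+\xi\qquad\text{for every arm }a .
\]
In particular $\ip{c}{u}\le(1+\eps)\ip{p}{u}$, and by \eqref{eq:price},
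\[
T^*(p,\lambda)\le\frac{\ip{p}{w}}{H_\lambda(w)}\le(1+\eps)(T^*+2\eps).
\]

Suppose $P\ne\emptyset$. The arms of $P$ have prices above $h$ and total mass at least $1-\alpha$, so $\ip{p}{u}\ge\rho$. For small $\delta$, Lemma~\ref{lem:target} gives $x\le(1+\eps)H_\lambda(u)\le(1+\eps)^2H(u)$. Hence
\[
\ip{c}{u}+\eps\rho\le(1+2\eps)\ip{p}{u}=(1+2\eps)\,x\,T^*(p,\lambda)\le(T^*+C\eps)H(u).
\]
If $P=\emptyset$, then $\ip{c}{u}=\ip{p}{u}=0$ and $u=\Unif(V)$, so $H(u)\ge1/C$. Then \eqref{eq:round} holds as soon as $\rho\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:path}}

\begin{proof}
Put $t_0=(M+2K)^2$. By Lemma~\ref{lem:track}, every arm has at least $M$ samples at all times $s\ge t_0$, so \eqref{eq:round} holds at these times. At earlier times its left side is at most $C$. For $t_0\le t<\tau$ we obtain
\begin{align*}
f(t)+\eps\rho t
&\le\sum_{s<t}\big(\ip{c}{u(s)}+\eps\rho\big)+C\sqrt t
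&&\text{by Lemma~\ref{lem:track}}\\
&\le(T^*+C\eps)\sum_{s<t}H(u(s))+C(M^2+\sqrt t)
&&\text{by \eqref{eq:round}}\\
&\le(T^*+C\eps)\,H(N(t))+C(M^2+\sqrt t)
&&\text{by \eqref{eq:sum}}\\
&\le(T^*+C\eps)\,L+C(M^2+\sqrt t).
\end{align*}
The last step uses $H(N(t))\le(1+\eps)\beta(t,\delta)\le(1+\eps)^2L+2\theta\sqrt t$, which follows from Lemma~\ref{lem:H}(ii), \eqref{eq:stop} and \eqref{eq:beta}. The final bound also holds for $t<t_0$, because then $f(t)+\eps\rho t\le CM^2$.

Now $C\sqrt t\le\frac12\eps\rho t+C^2/(2\eps\rho)$. Since $r+r'<1$, we have $1/\rho=o(L)$, so the last term is at most $\eps L$ for small $\delta$. Therefore
\[
f(t)+\tfrac12\eps\rho t\le(T^*+C\eps)L+CM^2\qquad\text{for all }t<\tau .
\]
This forces $\tau<\infty$. Take $t=\tau-1$, and note that the last round adds at most $C$ to the left side.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}

\paragraph{Light-tailed costs.}
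The rewards have finite moment generating functions near zero. If the costs do too, Chernoff's bound and a union bound over $j\ge n$ in \eqref{eq:M} show that $\Pb(M>n)$ decays geometrically, so $\E[M^2]<\infty$. Take expectations in Proposition~\ref{prop:path}, divide by $L$, and let $\delta\to0$ and then $\eps\to0$. This proves the theorem for such costs.

\paragraph{Integrable costs.}
In general $\E[M^2]$ may be infinite, and we need a dominating variable. For an arm with $c_a>0$, let $\ell_a$ be the largest $j\le N_a(\tau)$ such that $\bar Y_{a,j}\le c_a/2$, with $\ell_a=0$ if there is none.

\begin{lemma}\label{lem:heavy}
There is an integrable random variable $R\ge0$, not depending on $\delta$, such that for small $\delta$ every arm with $c_a>0$ satisfies $N_a(\tau)\le RL+\ell_a$. Moreover, $\E[\ell_a]=o(L)$.
\end{lemma}

The lemma and Proposition~\ref{prop:path} give two bounds on $f(\tau)$. Taking the better one,
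\[
\frac{f(\tau)}L\le T^*+C\eps+C\min\Big\{\frac{M^2}L,\,R\Big\}+\sum_{a:\,c_a>0}\frac{c_a\ell_a}L .
\]
The expectation of the minimum tends to zero by dominated convergence, and that of the sum tends to zero by the lemma. Letting $\eps\to0$ proves Theorem~\ref{thm:upper}. It remains to prove the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
\emph{Step 1: large prices enter only through a square root.}
In the setting of Lemma~\ref{lem:target}, let $a\in P$ and $T=T^*(p,\lambda)$. Halving entry $a$ of $w^*$ leaves a vector that is at least $w^*\wedge(w^*_a/2)$. By \eqref{eq:price} and Lemma~\ref{lem:H}(iii),
\[
T-\tfrac12p_aw^*_a\ge T\,(1-C/w^*_a),\qquad\text{so}\qquad p_a(w^*_a)^2\le CT .
\]
Also $T\le C\|p\|_\infty$, by \eqref{eq:price} with $w=\mathbf 1$. For small $\delta$, Lemmas~\ref{lem:target} and~\ref{lem:H}(ii) give $x\le4H(u)$. Hence
\begin{equation}\label{eq:sqrt}
u_a=xw^*_a\le C\sqrt{\|p\|_\infty/p_a}\ H(u).
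\end{equation}
All prices are bounded by $W=\max_b\sup_j|\bar Y_{b,j}|$. Doob's maximal inequality for the backward martingale of sample means states that $\Pb(\sup_j|\bar Y_{b,j}|>y)\le\E|Y_{b,1}|/y$ for $y>0$. It follows that $\E\sqrt W<\infty$.

\emph{Step 2: counting the pulls.}
Define $M_1$ as in \eqref{eq:M}, but from the rewards alone and with $\xi_0$ in place of $\xi$. Then $t_1=(M_1+2K)^2$ is integrable by Chernoff's bound, and $\hat\mu(t)\in U$ for $t\ge t_1$. By Lemmas~\ref{lem:H} and~\ref{lem:track} and \eqref{eq:stop},
\begin{equation}\label{eq:crude}
(\sqrt t-2K)/C\le H(N(t))\le2\beta(t,\delta)\qquad\text{for }t_1\le t<\tau .
\end{equation}
In view of \eqref{eq:beta}, this forces $\sqrt t\le CL$ and $H(N(t))\le CL$ for these $t$. Using \eqref{eq:sum} at $t=\tau-1$ when $\tau>t_1$, we get
\begin{equation}\label{eq:budget}
\tau\le t_1+CL^2,\qquad\sum_{t_1\le s<\tau}H(u(s))\le CL .
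\end{equation}

Fix $a$ with $c_a>0$, and let $\sigma$ be the first time $t\ge t_1$ with $N_a(t)>\ell_a$. Then $N_a(\sigma)\le t_1+\ell_a+1$. For $\sigma\le s<\tau$ and small $\delta$, the definition of $\ell_a$ gives $\hat c_a(s)>c_a/2>h$. So $u_a(s)\le C\sqrt W\,H(u(s))$: this is \eqref{eq:sqrt} if $a\in V$, and $u_a(s)=0$ otherwise. By Lemma~\ref{lem:track} and \eqref{eq:budget},
\[
N_a(\tau)\le N_a(\sigma)+\sum_{\sigma\le s<\tau}u_a(s)+4K\sqrt\tau\le\ell_a+RL,\qquad R=C\big(t_1+\sqrt W\big),
\]
where the sum is empty if $\sigma\ge\tau$. The variable $R$ is integrable.

\emph{Step 3: bounding $\ell_a$.}
Fix $\kappa\in(0,1/2)$. Choose $B$ so large that the variables $D_i=\max\{-B-Y_{a,i},0\}$ have mean at most $\kappa c_a/4$. The variables $Y_{a,i}+D_i=\max\{Y_{a,i},-B\}$ are bounded below and have mean at least $c_a$. Let $M_2$ be the last $j$ at which the average of the first $j$ of them is at most $3c_a/4$, or $0$ if there is none. It does not depend on $\delta$, and it is integrable by Chernoff's bound for the lower tail.

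If $\ell_a>M_2$, comparing the two averages at $j=\ell_a$ gives $\sum_{i\le\ell_a}D_i\ge c_a\ell_a/4$. In every case, therefore,
\[
\ell_a\le M_2+\frac4{c_a}\sum_{i\le N_a(\tau)}D_i .
\]
The event $\{N_a(\tau)\ge i\}$ is decided before $Y_{a,i}$ is revealed, so it is independent of $D_i$. Wald's identity and Step~2 give
\[
\E[\ell_a]\le\E[M_2]+\kappa\,\E[N_a(\tau)]\le\E[M_2]+\kappa\,\E[\ell_a]+\kappa L\,\E[R].
\]
Since $\E[\ell_a]\le\E[\tau]<\infty$ by \eqref{eq:budget}, we conclude that $\limsup_{\delta\to0}\E[\ell_a]/L\le2\kappa\,\E[R]$. Finally, let $\kappa\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pac}}

This proposition is not used in the proof of Theorem~\ref{thm:upper}.

\begin{proof}
Condition \eqref{eq:beta} holds with $\theta=6$. Inequality \eqref{eq:crude} does not require $\delta$ to be small and cannot hold for large $t$, so $\tau<\infty$ almost surely.

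Let $\Lambda_{a,i}$ be the supremum, over the exponential family, of the log-likelihood ratio of the first $i$ rewards of arm $a$ relative to the true mean $\mu_a$. Chernoff's bound on the two sides of $\mu_a$ gives $\Pb(\Lambda_{a,i}>y)\le2e^{-y}$. With $\gamma=L/(L+1)$, integration yields $\E[e^{\gamma\Lambda_{a,i}}]\le2(L+1)$.

A wrong answer requires $Z_{a,b}(t)>\beta(t,\delta)$ for some $t$ and some arms with $\mu_a<\mu_b$. Put $i=N_a(t)$ and $j=N_b(t)$. Both are positive, since otherwise $Z_{a,b}(t)=0$. The true means are admissible in the denominator of the likelihood ratio, so $Z_{a,b}(t)\le\Lambda_{a,i}+\Lambda_{b,j}$. Also $\beta(t,\delta)\ge\beta(i+j,\delta)$. For fixed $a,b,i,j$, independence and Markov's inequality give
\[
\Pb\big(\Lambda_{a,i}+\Lambda_{b,j}>\beta(i+j,\delta)\big)\le4(L+1)^2e^{-\gamma\beta(i+j,\delta)}=\frac{\delta}{K^2(i+j)^3}.
\]
Summing over $a,b$ and $i,j\ge1$ bounds the error probability by $\delta$, because $\sum_{n\ge2}(n-1)/n^3<1$.
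\end{proof}

\end{document}
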